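# Offline Sliding-Window and Circular Unimodal Regression in $O(n)$ Time for $L_2$ and $O(n\log n)$ Time for $L_1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Stout showed that the unimodal regression of $n$ weighted points, sorted by independent variable, can be found in $O(n)$ time for the $L_2$ metric and $O(n\log n)$ time for the $L_1$ metric. We show that the same total time suffices for the unimodal regressions of all windows in a sliding family. This is any list of intervals, known in advance, whose left ends and right ends are both nondecreasing. For each window we return the optimal error and an implicit fit whose level sets can be listed in constant time apiece. Both bounds are optimal, the $L_1$ bound in the algebraic computation tree model.

It follows that unimodal regression on a circle, with unknown peak and trough, takes $O(n)$ time for $L_2$ and $O(n\log n)$ time for $L_1$. For both problems, the best earlier worst-case bounds we know of are larger by a factor of $n$. The algorithms are deterministic and exact on a real RAM. They search a Monge matrix of regression errors, evaluating each entry from a prediction of where one of its level sets begins and ends. The main point is that the errors of these predictions have a small sum.

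**Keywords and phrases:** unimodal regression, umbrella ordering, circular ordering, sliding window, prefix isotonic regression, median regression, Monge matrix

## 1 Introduction

Consider data $(x_i,y_i)$ with positive weights $w_i$, $i=1,\ldots,n$, where $x_1<\cdots<x_n$. For integers $0\le a\le b\le n$, the *window* $(a,b]$ consists of the indices $a+1,\ldots,b$. The *norm* of a fit $\hat y$ on this window is

$$\sum_{a<i\le b} f_i(\hat y_i), \tag{1}$$

where $f_i(t)=w_i|y_i-t|^p$ for the $L_p$ metric. More generally, a *loss* $f_i$ may be any finite convex function that tends to infinity as $|t|\to\infty$.

Let $\mathrm{up}(a,b)$ and $\mathrm{down}(a,b)$ be the least norms of a nondecreasing and a nonincreasing fit. A *unimodal regression* minimizes (1) among fits that are nondecreasing and then nonincreasing. Its norm is

$$\min_{a\le m\le b}\ \mathrm{up}(a,m)+\mathrm{down}(m,b). \tag{2}$$

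A *sliding family* is a list of distinct windows $(a_1,b_1],\ldots,(a_q,b_q]$ with

$$a_1\le\cdots\le a_q,\qquad b_1\le\cdots\le b_q .$$

Thus $q\le 2n+1$. Examples are all prefixes, all suffixes, and all windows of a given width. Such families arise when a long record is scanned for stretches that have a single peak.

They also arise with periodic data. A fit on a circle is *unimodal* if one of its cyclic shifts is a unimodal sequence, so that it rises from a trough to a peak and falls back again. The cyclic shifts form a sliding family in the data written out twice.

Theorem 3 of Stout [13] finds the unimodal regression of one window in $O(n)$ time for $L_2$ and $O(n\log n)$ time for $L_1$. We prove the same bounds for an entire sliding family, and hence for the circle. His theorem is the case $q=1$, which we do not make faster. Our $O(n\log n)$ bound also holds for quantile and Huber regression, and for any losses made of a bounded number of pieces of degree at most two.

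Section 2 reviews earlier work. Section 3 shows how to evaluate isotonic regressions on a long, adaptively chosen sequence of intervals. Section 4 uses this to prove the results on unimodal regression, and Section 5 has some closing remarks.

The data is assumed to be sorted by $x_i$, and both the data and the windows are given in advance. Arithmetic and comparisons on reals take unit time, as do the usual operations on $O(\log n)$-bit indices. Points of weight zero can be accommodated by deleting them and later giving them a neighbor's fitted value.

## 2 Previous Work

Isotonic regression on a line is classically computed by pooling adjacent violators [3]. Stout [13, 14] observed that one scan gives the norms for all prefixes. Two scans therefore evaluate every term of (2). Rote [12] later gave a simple $O(n\log n)$ algorithm for $L_1$ isotonic regression, and Agarwal, Phillips and Sadri [1] treated Lipschitz constraints and trees.

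The two scans start at the ends of the window, so they must be repeated when those ends move. This gives the algorithm in Figure 1. For $\Theta(n)$ long windows it takes $\Theta(n^2)$ time for $L_2$ and $O(n^2\log n)$ time for $L_1$. We know of no published subquadratic bound for either metric. The same is true of the circular model, which Larriba et al. [10] use for biological rhythms.

```
do i = 1, q
    scan rightwards from a_i to get up(a_i,m) for all m
    scan leftwards from b_i to get down(m,b_i) for all m
    minimize the sum over m
enddo
```

*Figure 1: Solving Each Window Separately*

Two related problems have faster solutions. The $L_2$ isotonic regression is given by a lower convex hull, and Wang [16] maintains the hull of a sliding window in constant amortized time. This handles monotone fits, in which there is no mode to locate. Gokcesu and Gokcesu [8] maintain a unimodal fit under insertions in logarithmic time, but for linear losses with a bounded range of fitted values, where an optimal fit takes only two values.

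We use several known ideas:

- Scanning outwards from a dividing point, and grouping windows by dividing points, are as in [16]. Joining two hulls by a bridge goes back at least to [11].
- Treating an isotonic fit one threshold at a time is standard; see [15].
- Ordering properties of optimal turning points were used for piecewise monotone fits by Demetriou and Powell [7].
- Monge matrices are searched by the SMAWK algorithm [2], which has been applied to reduced isotonic regression [9]. Our doubling scheme for a triangular matrix is modeled on Wilber's [17].

SMAWK inspects only linearly many entries, but here each entry is itself the norm of a regression, and a fresh bridge search for each would cost logarithmic factors. The new ingredients, which remove these factors, are Lemmas 3 and 4 and the accounting in Lemma 8.

## 3 Interval Isotonic Regression

For $a<b$, let $\mathrm{mean}(a,b)$ be the smallest minimizer of $\sum_{a<i\le b}f_i$, and let $\mathrm{dist}(a,b)$ be the minimum value. Put $\mathrm{dist}(a,a)=0$. A *block query* returns these two numbers, and our algorithms access the losses only through block queries. A *step* is one block query or one unit of ordinary time. The queries are implemented in Section 3.3.

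We describe increasing fits. Decreasing fits are obtained by reversing the indices, and use the same queries.

Call the integers $0,\ldots,n$ *cuts*, and put $S_k(t)=-\sum_{i\le k}f_i'(t)$, where $f_i'$ is the right derivative. At each $t$, order the cuts totally: the cut with smaller $S_k(t)$ *beats* the other, and ties go to the larger cut. By convexity, for $a<b$,

$$b \text{ beats } a \text{ at } t \iff t\ge \mathrm{mean}(a,b). \tag{3}$$

For a nonempty set $X$ of cuts, the *winner* $W_X(t)$ is the member that beats all the others. By (3), $W_X$ is a nondecreasing, right-continuous step function that runs from $\min X$ to $\max X$. It switches from one value $u$ to its next value $v$ at $t=\mathrm{mean}(u,v)$. We write $W_X(t-)$ for its left limit, and $H[a,b]$ for the range of $W_{[a,b]}$.

> **Observation 1:** A winner in a set also wins, at the same $t$, in every subset containing it. Moreover, if $k\in H[a,b]$ then $H[a,b]=H[a,k]\cup H[k,b]$.

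For the second statement, suppose $k$ wins in $[a,b]$ at $t_0$. For $t\le t_0$ the winner is at most $k$, and so it equals $W_{[a,k]}(t)$. For $t\ge t_0$ we have $W_{[a,k]}(t)=k$. Thus $H[a,k]$ is the set of winners of $[a,b]$ for $t\le t_0$. Similarly, $H[k,b]$ is the set of winners for $t\ge t_0$.

**Lemma 1** *Let $H[a,b]=\{k_0<\cdots<k_r\}$. The fit with value $\mathrm{mean}(k_{j-1},k_j)$ on each $(k_{j-1},k_j]$ is an optimal nondecreasing fit on $(a,b]$.*

*Proof:* These values are the successive switch points of $W_{[a,b]}$, so they increase strictly. For any nondecreasing fit $g$, write $\{i:g_i>t\}=(k(t),b]$. If $t_0$ is below all fitted values, the norm of $g$ is

$$\sum_{a<i\le b}f_i(t_0)+\int_{t_0}^{\infty}\bigl(S_{k(t)}(t)-S_b(t)\bigr)\,dt .$$

The stated fit has $k(t)=W_{[a,b]}(t)$, which minimizes the integrand at every $t$. □

### 3.1 Pivot Structures

A *pivot structure* with range $[\ell,r]$ and pivot $s\in[\ell,r]$ consists of two trees rooted at $s$. In the left tree, the path from $a\le s$ to the root is $H[a,s]$. In the right tree, the path from $b\ge s$ to the root is $H[s,b]$.

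Each node $k\ne s$ stores the mean $\mathrm{val}(k)$ of the block between $k$ and its parent. Each node also stores its depth and the norm $\mathrm{up}(k,s)$ or $\mathrm{up}(s,k)$, which is its parent's norm plus the dist of that block. Figure 2 builds the trees by running Stout's prefix scan in both directions.

```
do j = s+1, ..., r
    k = j-1
    while k ≠ s and mean(k,j) ≤ val(k) do k = parent(k)
    parent(j) = k;  val(j) = mean(k,j)
enddo
do j = s-1, ..., ℓ
    k = j+1
    while k ≠ s and mean(j,k) ≥ val(k) do k = parent(k)
    parent(j) = k;  val(j) = mean(j,k)
enddo
```

*Figure 2: Building a Pivot Structure*

In the first scan, a node $k\ne s$ of $H[s,j-1]$ begins to win at $\mathrm{val}(k)$. It remains in $H[s,j]$ exactly when it beats $j$ there, that is, when $\mathrm{mean}(k,j)>\mathrm{val}(k)$. The scan finds the largest remaining node, and Observation 1 gives the rest of the path. In the second scan, $k$ remains exactly when it beats $j$ just below $\mathrm{val}(k)$. A node that is passed over never returns, so the construction takes $O(r-\ell+1)$ steps.

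A rooted tree can be preprocessed in linear time so that the ancestor of any node at any given depth is found in constant time [5]. We do this for both trees, and can then treat each path as an array.

Now let $\ell\le a\le s\le b\le r$. Let $u$ be the largest member of $H[a,b]$ that is at most $s$, and $v$ the smallest that is at least $s$. By Observation 1, $u$ is on the path from $a$, $v$ is on the path from $b$, and $H[a,b]=H[a,u]\cup H[v,b]$. Hence

$$\mathrm{up}(a,b)=\mathrm{up}(a,s)-\mathrm{up}(u,s)+\mathrm{dist}(u,v)+\mathrm{up}(s,b)-\mathrm{up}(s,v). \tag{4}$$

Define the *index* of $(a,b]$ to be $\kappa(a,b)=(\mathrm{depth}(u),\mathrm{depth}(v))$. Given the index, the norm is found in $O(1)$ steps, and the level sets are found by following parent pointers. The *error* of an integer guess for an index is the sum of the absolute errors of its coordinates.

**Lemma 2** *From a guess with unknown error $e$, the index $\kappa(a,b)$ and the norm $\mathrm{up}(a,b)$ can be found in $O(1+\sqrt e)$ steps.*

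*Proof:* First test whether $s\in H[a,b]$, in which case $\kappa=(0,0)$. This holds if $a=s$ or $b=s$. Otherwise, let $u_1$ and $v_1$ be the nodes of depth one on the two paths. Then $s$ wins exactly when $\mathrm{val}(u_1)\le t<\mathrm{val}(v_1)$, so one comparison settles the test.

Suppose $s\notin H[a,b]$. Put $X^*=H[a,s]\setminus\{s\}$ and $Y^*=H[s,b]\setminus\{s\}$, so that $W_{[a,b]}=W_{X^*\cup Y^*}$. Let $X$ and $Y$ be nonempty runs of consecutive members of $X^*$ and $Y^*$. By Observation 1 and monotonicity, $W_X(t)$ is $W_{[a,s]}(t)$ clamped to $X$, and likewise for $Y$. The switch points of $W_X$ and $W_Y$ are therefore stored values, and both functions can be evaluated by binary search.

Let $\mu$ be the point at which $W_{X\cup Y}$ passes from $X$ to $Y$. Call $(W_X(\mu-),W_Y(\mu))$ the *bridge* of $X$ and $Y$. By (3),

$$t\ge\mu\iff \mathrm{mean}(W_X(t),W_Y(t))\le t,$$
$$t>\mu\iff \mathrm{mean}(W_X(t-),W_Y(t-))< t.$$

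Using these tests, binary searches among the switch points find the bridge in $O(\log^2(|X|+|Y|))$ steps. It has two properties.

(i) If $u\in X$ and $v\in Y$, the bridge is $(u,v)$. This follows from Observation 1, applied at $\mathrm{mean}(u,v)$ and just below it.

(ii) Let the bridge be $(u',v')$. If $X$ contains all neighbors of $u'$ in $X^*$, and $Y$ contains all neighbors of $v'$ in $Y^*$, then $(u',v')=(u,v)$. Indeed, the condition on neighbors gives $W_{X^*}(\mu-)=u'$ and $W_{Y^*}(\mu)=v'$. The switch points on a path are distinct, so $W_{X^*}(\mu)$ is $u'$ or a neighbor of it, and $W_{Y^*}(\mu-)$ is $v'$ or a neighbor of it. Thus the winner of $X^*\cup Y^*$ lies in $X\cup Y$ both just below $\mu$ and at $\mu$. These winners must then be $u'$ and $v'$.

Move each coordinate of the guess to the nearest depth that occurs in $X^*$ or $Y^*$, respectively. This does not increase the error. For $d=1,2,4,\ldots$, let $X$ and $Y$ consist of the nodes whose depths are within $d$ of the guess. Compute their bridge, and stop if the condition in (ii) holds. By (i), it holds once $d\ge e+1$. The total is $O(\log^3(e+2))=O(1+\sqrt e)$ steps. □

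Moving one end of an interval by one position can change its index greatly. The next lemma shows that these changes are nevertheless highly structured. A *rectangle* is a function $\mathbf 1[a\in I]\,\mathbf 1[b\in J]$, where $I$ and $J$ are intervals of integers.

**Lemma 3** *On $[\ell,s]\times[s,r]$, each coordinate of $\kappa$ is a sum of rectangles, with at most $r-\ell$ rectangles in the two sums together.*

*Proof:* The depth of $u$ is the number of nodes $k\neq s$ in $H[a,s]$ whose parent $k'$ is not in $H[a,b]$. For such a node $k$ of the path, we claim that

$$k'\in H[a,b]\iff k'\in H[k,b].$$

The forward implication is Observation 1. Conversely, suppose $k'$ wins in $[k,b]$ at $t$. Then $t\ge\mathrm{val}(k)$, so $W_{[a,s]}(t)\ge k'$. The winner of $[a,b]$ therefore lies in $[k,b]$, and so it is $k'$. It follows that

$$\mathrm{depth}(u)=\sum_{\ell\le k<s}\mathbf 1\bigl[k\in H[a,s]\bigr]\ \mathbf 1\bigl[k'\notin H[k,b]\bigr].$$

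By Observation 1, the first condition defines an interval of values of $a$, and the second an interval of values of $b$.

For the other coordinate, let $k\ne s$ belong to $H[s,b]$ and have parent $k'$. If $k'$ wins in $[a,k]$ at $t$, then $t<\mathrm{val}(k)$. Hence $W_{[s,b]}(t)\le k'$, and $k'$ wins in $[a,b]$. Therefore

$$\mathrm{depth}(v)=\sum_{s<k\le r}\mathbf 1\bigl[k'\notin H[a,k]\bigr]\ \mathbf 1\bigl[k\in H[s,b]\bigr],$$

which is again a sum of rectangles. □

The rectangles are used only in the analysis and are never computed.

### 3.2 Sweeps

Call a matrix *guided, with complexity $V$*, if each position $(i,j)$ has an index $\kappa(i,j)$, an integer vector with at most four coordinates, such that:

- the entry and its index can be found in $O(1+\sqrt e)$ steps from any guess with error $e$;
- each coordinate of $\kappa$ is a constant plus a sum of rectangles, with at most $V$ rectangles in all.

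In particular, any index serves as a guess for any other with error at most $V$.

Fix an increasing list of rows. A *sweep* is a sequence of positions in these rows in which each move is of one of two kinds. It either goes to the right within a row, by any distance, or goes to the next or previous row of the list within a column. Each move may depend on the entries already seen.

**Lemma 4** *In a guided matrix of complexity $V$ with one known index, a sweep of $N$ positions can be evaluated in $O(N+\sqrt{NV})$ steps.*

*Proof:* Use the known index as the guess for the first position. Its error is at most $V$.

On a move to the right, guess that the index is unchanged. A rectangle $I\times J$ contributes to the error only if the move enters or leaves $J$. Columns never decrease, so this happens at most twice. These errors total at most $2V$.

For adjacent rows $i<i'$ of the list, put $\Delta(j)=\kappa(i',j)-\kappa(i,j)$. On a move between these rows, in either direction, guess that $\Delta$ has the value it had at the preceding move between them. On the first such move, guess $\Delta=0$.

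A rectangle affects $\Delta$ only if $I$ contains exactly one of $i$ and $i'$, which is true of at most two adjacent pairs. For such a pair its contribution is $\pm\mathbf 1[j\in J]$, with a fixed sign. Starting from zero, this changes at most twice. These errors therefore total at most $4V$.

All the errors together are at most $7V$. By the Cauchy–Schwarz inequality, their square roots sum to at most $\sqrt{7NV}$. □

A matrix $M$ is *Monge* if $M(i,j)+M(i',j')\le M(i,j')+M(i',j)$ whenever $i<i'$ and $j<j'$.

**Lemma 5** *Let a guided Monge matrix have at most $h$ rows, at most $h$ columns, complexity $V$, and one known index. The leftmost minimum of every row, with its index, can be found in a total of $O(h+\sqrt{hV})$ steps.*

*Proof:* At recursion depth $d$, the SMAWK algorithm makes two sweeps of $O(h/2^d)$ positions each (see Appendix A). By Lemma 4 they take $O(h/2^d+\sqrt{hV/2^d})$ steps. Both terms sum geometrically. □

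### 3.3 $L_2$ and $L_1$ Block Queries

Call the losses *piecewise quadratic* if each is given explicitly by $O(1)$ polynomial pieces of degree at most two. This includes the $L_1$, quantile and Huber losses.

**Lemma 6** *For $L_2$, block queries take $O(1)$ time after $O(n)$ preprocessing. For piecewise quadratic losses, they take $O(\log n)$ time after $O(n\log n)$ preprocessing.*

*Proof:* For $L_2$, it suffices to store the prefix sums of $w_i$, $w_iy_i$ and $w_iy_i^2$.

For the second claim we adapt the range median tree of [6]. Write each $f_i$ as a sum of $O(1)$ terms $\mathbf 1[t\ge\theta]\,Q(t)$, where $Q$ has degree at most two and $\theta$ may be $-\infty$. Build a balanced tree whose leaves are the distinct values of $\theta$, in order. Each node lists the terms below it in order of $i$. For every prefix of its list, it stores the sum of the polynomials and the number of terms belonging to its left child. This takes $O(n\log n)$ time.

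A query for $F=\sum_{a<i\le b}f_i$ descends from the root. It maintains the part of the current list that belongs to $(a,b]$, and the sum of the polynomials of $F$ lying to the left of the current subtree. Both are updated in constant time per level.

At a node, let $\theta$ be the first leaf of the right child. Adding the left child's contribution gives the polynomial that equals $F$ just below $\theta$, and hence the left derivative of $F$ at $\theta$. If this is negative, the smallest minimizer is at least $\theta$ and we go right. Otherwise it is at most $\theta$ and we go left. At a leaf we have a closed interval that contains the smallest minimizer and on which $F$ is a known polynomial. The query is then finished in constant time. □

## 4 Unimodal Regression

An exchange argument provides the Monge property.

**Lemma 7** *If $a\le a'\le b\le b'$, then*
$$\mathrm{up}(a,b)+\mathrm{up}(a',b')\le \mathrm{up}(a,b')+\mathrm{up}(a',b).$$
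*The same inequality holds for* $\mathrm{down}$.

*Proof:* Let $g$ and $g'$ be optimal nondecreasing fits on $(a,b']$ and $(a',b]$. Fit $(a,b]$ by using $g$ on $(a,a']$ and $\max(g,g')$ on $(a',b]$. Fit $(a',b']$ by using $\min(g,g')$ on $(a',b]$ and $g$ on $(b,b']$. Both new fits are nondecreasing, and at each point they use the same values as the old pair. Reversing the indices gives the claim for down. □

### 4.1 Windows with a Common Cut

Suppose a sliding family has a cut $s$ with $a_i\le s\le b_i$ for all $i$, and put $L=b_q-a_1+1$. We first minimize (2) over $m\le s$.

Insert and append windows so that each arises from the preceding one by advancing one end by one position, and so that the last has left end $s$. Renumber them $(a_i,b_i]$, $0\le i\le N$, where $N<L$. For $i\le j$ define

$$M(i,j)=\mathrm{up}(a_i,a_j)+\mathrm{down}(a_j,b_i).$$

As $j$ runs from $i$ to $N$, the cut $a_j$ takes every value in $[a_i,s]$. We therefore need the row minima of this triangular matrix. By Lemma 7, the Monge inequality holds whenever $i<i'\le j<j'$.

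> **Observation 2:** For any $c$, the position of the leftmost minimum of row $i$ among columns $i,\ldots,c$ is nondecreasing in $i$.

Otherwise there would be $i<i'\le j<j'$ with $M(i,j')<M(i,j)$ and $M(i',j)\le M(i',j')$, contrary to the Monge inequality.

One pivot structure for decreasing fits, with pivot $s$, serves all the terms $\mathrm{down}(a_j,b_i)$. Let $\kappa^\downarrow(i,j)$ be the index of this term. No single pivot serves all the terms $\mathrm{up}(a_i,a_j)$, so Figure 3 chooses their pivots adaptively. An iteration of its outer loop is a *stage*, and an iteration of its inner loop is a *round*.

```
{record: keep the smallest entry offered for each row,
 together with its pivot structures and indices}

build the pivot structure for down, with pivot s
compute κ↓(i,i) for i = 0, ..., N
c = N
while c ≥ 0 do
    record M(c,c)
    h = 1
    loop
        A = (c-2h, c-h] ∩ [0,N];   B = (c-h, c] ∩ [0,N]
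        if A is empty then exit loop
        i0 = min A
        build a pivot structure for up,
            with range [a_i0, a_c] and pivot a_(c-h)
        find and record the row minima of M on A × B
        j0 = leftmost minimum of row i0 among columns i0, ..., c
        if j0 ≤ c-h then exit loop
        h = 2h
    endloop
    c = c-h
endwhile
```

*Figure 3: Windows with a Common Cut*

**Lemma 8** *The algorithm in Figure 3 finds the minimum of every row of $M$ in $O(L)$ steps.*

*Proof:* **Correctness.** The final sets $B$ of the stages partition $[0,N]$. Let $j$ be the column of the leftmost minimum of row $i$. Consider the stage whose final $B$ contains $j$, and let $c$ and $h$ be the values in its last round. Then $j$ is also the leftmost minimum of row $i$ among the columns up to $c$. If $i=c$, then $j=c$ and the entry is recorded.

Suppose $i<c$. If $i\le c-2h$, the final $A$ is nonempty and the stage ended with $j_0\le c-h$. Observation 2 then gives $j\le j_0\le c-h$, contrary to $j\in B$. So $i$ belongs to the set $A$ of some round of this stage, say the one with parameter $h'\le h$.

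If $h'=h$, then $j$ is in that round's $B$. If $h'<h$, the round did not exit, so Observation 2 gives $j\ge j_0>c-h'$, and again $j$ is in that round's $B$. In both cases the minimum of row $i$ is recorded.

**The diagonal.** The maps $j\mapsto a_j$ and $i\mapsto b_i$ are monotone, so preimages of intervals are intervals. By Lemma 3, $\kappa^\downarrow$ is therefore given on $[0,N]^2$ by at most $L$ nonempty rectangles. Find $\kappa^\downarrow(0,0)$ from the guess $(0,0)$, and then follow the sweep

$$(0,0),\ (0,1),\ (1,1),\ (1,2),\ \ldots,\ (N,N).$$

By Lemma 4, this gives all the diagonal indices in $O(L)$ steps.

**One stage.** Each of these rectangles is a product of two intervals, so there are at most $4L$ interval endpoints, counted with multiplicity. For a stage with final parameter $h$, let $K=(c-2h,c]\cap[0,N]$, and let $V(K)$ be the number of these endpoints lying in $K$. A rectangle with no endpoint in $K$ is constant on $K\times K$. Hence $\kappa^\downarrow$ has complexity at most $V(K)$ there.

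In a round with parameter $h'$, the new pivot structure has a range of length at most $2h'$ and is built in $O(h')$ steps. Combining its index with $\kappa^\downarrow$ makes $M$ a guided Monge matrix on $A\times B$, with complexity at most $2h'+V(K)$. A first index is obtained from the guesses $(0,0)$ and $\kappa^\downarrow(c,c)$, whose total error has the same bound. By Lemma 5, the row minima take $O(h'+\sqrt{h'V(K)})$ steps.

Finding $j_0$ has the same cost. One prefix scan from $a_{i_0}$ gives the up terms, and one sweep along row $i_0$ gives the down terms. Summing over the rounds, the stage takes

$$O\bigl(h+\sqrt{h\,V(K)}\bigr) \tag{5}$$

steps.

**All stages.** The final $B$ of a stage has at least $h/2$ members. It has exactly $h$ unless the final $A$ is empty, and in that case either $h=1$ or $c\ge h/2$. These sets are disjoint, so $\sum h\le 2L$.

The intervals $K$ can overlap heavily, so for the second term of (5) we use the covering argument from the Hardy–Littlewood maximal inequality. Fix $\lambda\ge1$ and consider the stages with $V(K)>\lambda h$. Choose a minimal subfamily of their intervals $K$ having the same union. No point lies in three of the chosen intervals, so the size of the union is at most

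$$\sum_{\text{chosen}}2h\ \le\ \frac2\lambda\sum_{\text{chosen}}V(K)\ \le\ \frac{16L}{\lambda}.$$

This union contains the final sets $B$ of all the stages under consideration. Their parameters $h$ therefore sum to at most $32L/\lambda$.

For each $d\ge0$, the stages with $4^d<V(K)/h\le4^{d+1}$ thus contribute at most $2^{d+1}\cdot32L/4^d$ to $\sum\sqrt{hV(K)}$. These bounds sum to $O(L)$. The stages with $V(K)\le h$ contribute at most $\sum h\le 2L$. □

### 4.2 Sliding Windows and the Circle

To *solve* a family means to compute the norm of the unimodal regression of each window, together with a data structure holding the fits. For any requested window, the structure must list the level sets of an optimal fit, with their values, in constant time per level set.

**Theorem 1** *For any convex losses tending to infinity in both directions, a sliding family on $n$ points, given in advance, can be solved deterministically with $O(n)$ block queries and $O(n)$ additional time and space.*

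*Proof:* Suppose first that the windows have a common cut $s$. Lemma 8 minimizes (2) over $m\le s$. Reversing both the data and the list of windows gives another sliding family and interchanges up and down. A second application therefore covers $m\ge s$. For each window, keep the better answer.

For a general family, let $s_1$ be the right end of the first window, and form a group from all windows whose left end is at most $s_1$. These have the common cut $s_1$. Repeat with the remaining windows, obtaining $s_1<\cdots<s_G$. With $s_0=0$ and $s_{G+1}=n$, the windows of group $g$ have their ends in $[s_{g-1},s_{g+1}]$. The values of $L$ for the groups thus sum to at most $2n+G=O(n)$.

Retain all the pivot structures. Their total size is $O(n)$, since that bounds the number of steps used to build them. For each window, store its best $m$ and, for each nonempty monotone part, its pivot structure, its cuts $u$ and $v$, and $\mathrm{mean}(u,v)$ if $u<v$. The remaining level sets and their values are read off by following parent pointers, as in Section 3.1. □

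Lemma 6 now gives the main result.

**Theorem 2** *Given $n$ weighted points sorted by independent variable, and a sliding family known in advance, the unimodal regression problem for all of its windows can be solved deterministically in a total of*

- *$O(n)$ time for $L_2$ regression, and*
- *$O(n\log n)$ time for $L_1$ regression, and for any piecewise quadratic losses as in Section 3.3.* □

The $L_2$ bound is clearly optimal. So is the $L_1$ bound in the algebraic computation tree model, even if only the norms are required. To see this we adapt Stout's sorting reduction for prefix isotonic regression [13].

Given $z_1,\ldots,z_n\in(0,1)$, take the (value, weight) pairs

$$(1,3n),\ (0,n),\ (z_1,1),\ \ldots,\ (z_n,1),$$

followed by $n$ copies of $(1,2)$. For $0\le j\le n$, let $E_j$ be the $L_1$ unimodal norm of the prefix containing all the $z_i$ and $j$ of these copies. Fits may be assumed to lie in $[0,1]$.

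For $0<t<1$, put $c(t)=\#\{i:z_i>t\}$. Let the *gain* of an interval be the weight of its points above $t$ minus the weight of its other points. The norm of a unimodal fit is the integral over $t$ of $3n+c(t)+2j$ minus the gain of the interval $\{i:\hat y_i>t\}$.

The first point alone has gain $3n$, and the whole prefix has gain $3n+2(c(t)+j-n)$. No interval does better than both. The better of the two shrinks as $t$ grows, so a single unimodal fit attains the best gain for all $t$. Hence

$$E_j=\int_0^1\bigl(c(t)+2\min\{j,\ n-c(t)\}\bigr)\,dt .$$

It follows that $1-(E_j-E_{j-1})/2$ is the $j$th smallest of the $z_i$. The norms therefore decide whether the $z_i$ are distinct with $O(n)$ further operations. That problem requires algebraic computation trees of depth $\Omega(n\log n)$ [4].

For data on a circle, write the data out twice and apply Theorem 2 to the windows $(a,a+n]$, $0\le a<n$. These are exactly the cyclic shifts, so the window with the smallest norm gives the circular regression.

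**Theorem 3** *Given $n$ weighted points in cyclic order, a circular unimodal regression can be found deterministically in $O(n)$ time for $L_2$, and in $O(n\log n)$ time for $L_1$ or any piecewise quadratic losses as in Section 3.3. The norms of the unimodal regressions of all $n$ cyclic shifts are obtained in the same time.* □

## 5 Final Comments

Prefix isotonic regression shares work among the candidate modes of one window. We have shown that work can also be shared among the windows of a sliding family, with no increase in the asymptotic time. The same algorithm serves $L_1$ and $L_2$, with the metric entering only through block queries. Our $L_1$ queries use $O(n\log n)$ space, whereas Stout's algorithm for one window uses linear space.

Other integer values of $p$ are covered if minimizing a polynomial of degree $p$ on an interval is counted as one operation. For fixed even $p$, prefix sums of coefficients answer a block query in constant time, giving $O(n)$ time in all. For fixed odd $p$, the tree of Lemma 6 gives $O(n\log n)$ time.

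The sliding assumption is used both for the Monge inequality and for the rectangles. A family supplied as a union of $d$ sliding families can be handled by $d$ runs. The algorithm also evaluates later windows before finishing earlier ones, so our bounds do not apply when each answer must be reported before the next observation arrives.

## A Matrix Searching by Sweeps

We recall the algorithm of [2] in order to check the order in which it reads entries. It finds the leftmost row minima of a Monge matrix with rows $r_1<\cdots<r_\rho$ and an increasing list $C$ of columns.

1. Keep a stack $c_1,\ldots,c_k$ of columns, initially empty, and process each $c\in C$ in order. While $k>0$ and $M(r_k,c)<M(r_k,c_k)$, pop the stack. Then, if $k<\rho$, push $c$, and evaluate and store $M(r_k,c)$ for the new value of $k$. The final stack has at most $\rho$ columns and contains every leftmost row minimum.
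2. If $\rho>1$, recurse on the rows $r_2,r_4,\ldots$ and the columns of the stack.
3. For each remaining row, scan the stack columns lying between the minima of its two neighboring rows, inclusive. Use the first or last stack column in place of a missing neighbor.

In part 1, when a column has been processed and the stack has height $k$, the last entry evaluated is in row $r_k$. The next column is first evaluated in that same row, which is a move to the right. Each further evaluation in this column follows a pop or a push, and so is in the same row or an adjacent one. The entries $M(r_k,c_k)$ are stored and need not be evaluated again. Thus part 1 is a sweep of $O(|C|)$ positions.

In part 3, scan $r_1$ as far as the minimum of $r_2$, move within that column through $r_2$ to $r_3$, scan as far as the minimum of $r_4$, and so on. This is a sweep of $O(\rho)$ positions.

If the original matrix has at most $h$ rows and $h$ columns, the call at depth $d$ has at most $h/2^d$ rows and $2h/2^d$ columns. It therefore makes two sweeps of $O(h/2^d)$ positions each, as Lemma 5 requires.
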